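# Structure-Aware Transmission Scheduling with Near-Optimal Storage and Learning Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a transmitter that learns to schedule a finite buffer over a Markov channel with unknown statistics. Fu and van der Schaar proposed to learn a piece-wise linear concave post-decision value function, and stated that its error is at most $\delta/(1-\alpha)$ in the limit, where $\alpha$ is the discount factor. We reach this accuracy in finite time, for both the value function and the policy. Let $\rho$ be the normalized tolerance, $\mathcal H$ the set of channel states and $\tau$ the largest mean hitting time of the channel. Our method needs (i) $\tilde O(\tau\rho^{-2})$ slots of one trajectory, (ii) $\tilde O(|\mathcal H|\rho^{-1/2})$ bits of storage, and (iii) at most four one-dimensional optimizations per slot. The hidden constants do not depend on $\alpha$. We prove that (i) and (ii) are optimal, up to logarithmic factors, for learning such a policy. We also show that buffer overflow can destroy concavity, in which case the original statement fails, and we extend our method to that case.

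## I. INTRODUCTION

A wireless transmitter can save energy by holding data until the channel improves, at the price of delay [2]. The best compromise depends on traffic and channel statistics that are rarely known in advance. The transmitter must therefore learn, often with little memory and little time for computation. Three resources matter: the number of slots, the storage, and the work per slot.

Learning with post-decision states is developed for wireless scheduling in [3]-[6] and for concave storage problems in [7]. In [1], Fu and van der Schaar compress the value function after each update into a piece-wise linear concave function with tolerance $\delta$. Their main result (Theorem 5 of [1]) states that the limit satisfies $0\le V^*-\hat V^\infty\le\delta/(1-\alpha)$. The convergence guarantees in this line of work are asymptotic.

Finite-time results have recently appeared for Markov decision processes (MDPs) with exogenous inputs. Episodic regret bounds are given in [8][9]. The closest result to ours is [10], which obtains the minimax sample complexity for general discounted problems with i.i.d. inputs and finitely many controlled states. That method stores a full table and backs up every state for every sample. The average-reward methods of [11]-[13] are also tabular. For a continuous backlog, a uniform table needs the square of the storage that concavity makes possible.

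In this paper, we show that optimal learning time and optimal storage can be attained together, with a constant number of optimizations per slot. The difficulty is that fast methods reuse old estimates many times, while small storage forces those estimates to be compressed again and again. We use a compression that is nonexpansive and has second-order accuracy, and we arrange that each estimate is compressed only logarithmically often. Table 1 summarizes the outcome, in the notation of Sections II and III.

Table 1. Resources needed for accuracy $\delta/(1-\alpha)$ in the concave case, with $\rho=\delta/(KB)$

| Method | Channel | Slots | Storage | Optimizations per slot |
|---|---|---|---|---|
| Theorem 5 of [1] | Markov | No bound | $\lvert\mathcal H\rvert\rho^{-1/2}$ | $\rho^{-1/2}$ |
| [10] on a uniform grid (rewards of size $KB$, $\rho\le1-\alpha$) | i.i.d. | $\tilde O(\rho^{-2}/(1-\alpha))$ | $\rho^{-1}$ | $\rho^{-1}$ |
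| Theorem 1 | i.i.d. | $\tilde O(\rho^{-2})$ | $\tilde O(\rho^{-1/2})$ | 4 |
| Theorem 1 | Markov | $\tilde O(\tau\rho^{-2})$ | $\tilde O(\lvert\mathcal H\rvert\rho^{-1/2})$ | 4 |
| Lower bounds (Theorem 3) | Markov | $\Omega(\tau\rho^{-2})$ | $\Omega(\lvert\mathcal H\rvert\rho^{-1/2})$ | |

Section II describes the model and Section III its dynamic programming operator. Section IV presents the learning method and the main theorem. Section V treats value functions that are not concave, Section VI gives the lower bounds, and Section VII concludes.

## II. THE SCHEDULING PROBLEM AS AN MDP

The buffer has capacity $B$ and the channel has a finite state set $\mathcal H$. In slot $t$ the transmitter sees the backlog $x_t$ and the channel state $h_t$. It sends $y_t\in[0,x_t]$, keeps $z_t=x_t-y_t$, and earns

$$r(x_t,y_t,h_t)=u(x_t,y_t)-\lambda c(h_t,y_t).$$

The utility $u$ and the energy cost $c$ are known. As in Theorem 5 of [1], the multiplier $\lambda$ is fixed. An arrival $a_t\in[0,B]$ is then observed, and

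$$x_{t+1}=\min(z_t+a_t,B).$$

Each unit lost to overflow costs $\kappa\ge0$.

Given the past, the pair $(a_t,h_{t+1})$ has an unknown law that depends only on $h_t$. The model of [1] is the case of $\kappa=0$ and i.i.d. arrivals independent of the channel. (Arrivals larger than $B$ can there be replaced by $B$.)

We assume that the channel transition matrix $P$ is irreducible. It may be periodic. Let $\mu$ be its smallest stationary probability, and let

$$\tau=\max_{h,h'}E[\sigma_{h'}\mid h_0=h],\qquad \sigma_{h'}=\min\{t\ge1:h_t=h'\}.$$

Then $|\mathcal H|\le1/\mu\le\tau$. The discount factor is $\alpha\in[0,1]$, where $\alpha=1$ stands for long-run average reward.

*Assumption 1*: The reward $r$ is continuous. There is $K>0$ such that $\kappa\le K$, $|r(0,0,h)|\le KB$, and, whenever $0\le y\le x\le x+s\le B$,

$$r(x+s,y+s,h)\le r(x,y,h)+Ks,\qquad r(x+s,0,h)\le r(x,0,h)+(1-\alpha)Ks, \tag{1}$$

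$$\max\{r(x+s,y+s,h)+Ls,\;r(x+s,y,h)+(1-\alpha)Ls\}\ge r(x,y,h), \tag{2}$$

with $L=K$.

*Assumption 2*: The reward $r$ is jointly concave in $(x,y)$, and Eq. (2) holds with $L=\kappa$.

For $\alpha<1$, every Lipschitz reward satisfies Assumption 1 with some $K$. The two utilities used in [1] behave as follows when $c$ is convex and nondecreasing in $y$ with $c(h,0)=0$.

- The throughput utility $u=y$, with $\kappa=0$, satisfies both assumptions with $K=1$.
- For the delay utility $u=-(x-y)$, put $K_0=\min\{\lambda\max c',1/(1-\alpha)\}$. Assumption 1 holds with $K=\max(K_0,\kappa)$, and Assumption 2 holds if $\kappa\ge K_0$. The case $\kappa=0$ is covered in Section V.

In both examples $K$ stays bounded as $\alpha\to1$. Supermodularity, which is assumed in [1], is not needed.

## III. THE POST-DECISION OPERATOR AND ITS STRUCTURE

Following [1], we work with functions $V(z,h)$ of the post-decision state. Define

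$$J_V(x,h)=\max_{0\le y\le x}\{r(x,y,h)+\alpha V(x-y,h)\}, \tag{3}$$

$$T_{a,h'}V(z)=J_V(\min(z+a,B),h')-\kappa(z+a-B)^+,$$

$$TV(z,h)=E[T_{a_t,h_{t+1}}V(z)\mid h_t=h].$$

One evaluation of Eq. (3) is called a *foresighted optimization*. The *greedy policy* of $V$ sends the smallest maximizer. For $\alpha<1$, the optimal post-decision value function $V^*$ is the fixed point of $T$. We write $V^\pi$ for the post-decision value of a policy $\pi$.

All norms are maximum norms. The operators $T_{a,h'}$ and $T$ are order-preserving and nonexpansive. If $b$ depends only on the channel state, then

$$T(V+b)=TV+\alpha Pb. \tag{4}$$

Under Assumptions 1 and 2, let $\mathcal C$ be the class of concave functions on $[0,B]$ with slopes in $[-\kappa,K]$. Under Assumption 1 alone, let $\mathcal C$ be the class of $K$-Lipschitz functions.

**Lemma 1**: In either case, if $V(\cdot,h)\in\mathcal C$ for all $h$, then $T_{a,h'}V\in\mathcal C$ and $TV(\cdot,h)\in\mathcal C$ for all $a,h,h'$.

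Proof: See Appendix A.

We measure accuracy by $\rho=\delta/(KB)\in(0,1]$ and denote the allowed failure probability by $\zeta\in(0,1)$. The symbol $\tilde O$ hides absolute constants and powers of $\log(2\tau/(\rho\zeta))$. Storage means the data carried from one slot to the next. In the algorithms and proofs we rescale the backlog and the reward so that $B=K=1$ and $\delta=\rho$.

## IV. APPROXIMATE DYNAMIC PROGRAMMING WITH SMALL STORAGE

### A. Encoding the post-decision value function

**Definition (code)**: An $\eta$-code for $\mathcal C$ consists of a map $\Phi$ from bounded functions on $[0,1]$ to $\mathbb R^I$ and a map $\Psi:\mathbb R^I\to\mathcal C$, where $I$ is a finite set containing $0$. Both maps preserve order and commute with adding a constant. Moreover $\Phi0=0$, and $\|\Psi\Phi f-f\|\le\eta$ for every $f\in\mathcal C$.

It follows that both maps are nonexpansive and that $\inf f\le(\Phi f)_i\le\sup f$. We apply them separately for each channel state.

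Interpolation on a uniform grid is nonexpansive but needs order $1/\eta$ points. Adaptive interpolation, as in [1], needs only $\eta^{-1/2}$ points but can change abruptly with its input. The following code has both advantages.

Let $n=\lceil\eta^{-1/2}\rceil$ and $I=\{-n,\dots,2n\}$. Let $q_i(z)$ be $(z-i/n)^2/2$ minus its minimum on $[0,1]$. Put

$$(\Phi f)_i=\sup_z\{f(z)-q_i(z)\},\qquad \psi_v=\min_i\,(v_i+q_i). \tag{5}$$

Let $\Psi v$ be the infimum of all affine functions that have slope in $[-\kappa,1]$ and lie above $\psi_v$ on $[0,1]$.

**Lemma 2**: This pair is an $\eta$-code for the concave class. Each $\Psi v$ is piece-wise linear with at most $3n+1$ pieces and can be computed in $O(n)$ operations.

Proof: See Appendix B.

### B. Online learning from one trajectory

Let $N$ be the least power of two with $N\ge352/\rho$. Set

$$\ell=1+\log_2N,\qquad \eta=\frac{\rho}{80\ell},\qquad G=\left\lceil\log_2\frac{16|\mathcal H|N^2}{\zeta}\right\rceil,\qquad \beta_k=\frac{k}{k+2}.$$

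Let $d_k$ be $8/(k+1)$ rounded up to a multiple of $N^{-2}$. For $k\ge1$, let $k^-$ be obtained from $k$ by clearing its lowest nonzero binary digit. Put $\Delta_0=4$ and $\Delta_k=\sum_{k^-<j\le k}d_j$.

We first describe a *sweep with bound* $\Delta$. It estimates the mean of a random function while evaluating each sample at only one or two points. Split $[0,1]$ into $\lceil1/\Delta\rceil$ equal blocks, and let $m=\lceil16G\Delta^2/\eta^2\rceil$. Divide each block into $m$ equal cells with left endpoints $z_0<\dots<z_{m-1}$. Treat the blocks from left to right, using $2m$ fresh samples $X_1,\dots,X_{2m}$ for each, and output

$$\hat X(z_j)=\frac1m\sum_{i=1}^mX_i(z_0)+\sum_{i=1}^j\big[X_{m+i}(z_i)-X_{m+i}(z_{i-1})\big]. \tag{6}$$

Only a running sum and counters have to be kept.

**Lemma 3**: Suppose that $\Delta\ge\eta$ and that the samples are i.i.d., 2-Lipschitz and bounded in absolute value by $\Delta$. Then each cell has length at most $\eta/16$. With probability at least $1-2\lceil1/\Delta\rceil e^{-G}$, we have $|\hat X-EX_1|\le\eta$ at all grid points.

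Proof: See Appendix C.

For an array $v\in\mathbb R^{I\times\mathcal H}$, write $v^\circ(i,h)=v(i,h)-v(0,h)$.

Algorithm 1: Learning the value function up to one constant per channel state

---

**Initialize**: $v_0=0$.

**For** $k=0,\dots,N$:

1. Decode $V_k=\Psi v_k$.
2. Run a sweep with bound $\Delta_k$ for each $h$, in parallel. Each observed transition $(a,h')$ out of $h$ gives that sweep the sample $X=T_{a,h'}V_k-T_{a,h'}V_{k^-}$. For $k=0$, use $X=T_{a,h'}V_0$. Wait until all sweeps finish.
3. Let $f_k(\cdot,h)$ be the step function equal to $\Psi w_{k^-}(z,h)+\hat X(z)$ on the cell with left endpoint $z$. For $k=0$, omit the first term. As the sweeps advance, compute an array $w_k$ of multiples of $N^{-2}$ with $\|w_k-\Phi f_k\|\le\eta$.
4. Obtain $\bar w_k$ by projecting each entry of $w_k$ onto the corresponding interval $[\bar w_{k-1}-d_k,\bar w_{k-1}+d_k]$. For $k=0$, take $\bar w_{-1}=\bar w_0=w_0$.
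5. If $k<N$, compute the following and round it to multiples of $N^{-2}$:
$$v_{k+1}=v_k+\beta_k(\bar w_k-\bar w_{k-1})+(\beta_{k+1}-\beta_k)\,\bar w_k^\circ. \tag{7}$$

**End**

**Return** $W=V_N$ and $g(h)=\bar w_N(0,h)-v_N(0,h)$.

---

The observations do not depend on the transmissions, so any policy may be used during learning. The output satisfies $TW\approx W+g$. By Eq. (4), the term $g$ affects all policies equally, so $W$ is enough for scheduling. To estimate $V^*$ itself, we must also estimate $(I_{\mathcal H}-\alpha P)^{-1}g$, where $I_{\mathcal H}$ is the identity matrix.

Algorithm 2: Learning the constants ($\alpha<1$)

---

**Initialize**: Observe $2G$ consecutive covers, where a cover lasts until every channel state has appeared. Let $\bar\tau$ be twice their total length. Put $\theta=\max\{1-\alpha,1/(2\bar\tau)\}$ and $\gamma=1-(1-\alpha)/\theta$.

**Repeat** $m'=\lceil32(13\ell)^2G/\rho^2\rceil$ times, for each $h$ in parallel:

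1. Wait for the next slot $t$ with $h_t=h$.
2. Draw $j\ge0$ with probability $(1-\gamma)\gamma^j$, and put $j'=\min(j,2\ell)$.
3. Draw independent $D_0,\dots,D_{j'}$ with $\Pr(D_i=s)=\theta(1-\theta)^s$ for $s\ge0$.
4. Record $g(h_{t+D})$, where $D=j'+\sum_iD_i$.

**End**

**Return** $\hat V=W+(\hat g-\rho/2)/(1-\alpha)$, where $\hat g(h)$ is the average of the records for $h$.

---

The following theorem is our main result.

**Theorem 1**: Let Assumptions 1 and 2 hold. The algorithms use no prior knowledge of the arrival law, $P$, $\mu$ or $\tau$. With probability at least $1-\zeta$, all of the following hold.

(i). Algorithm 1 stops within
$$\tilde O\!\left(\frac1{\mu\rho^2}+\frac\tau\rho\right)$$
slots. Each $W(\cdot,h)$ is concave and piece-wise linear with $\tilde O(\rho^{-1/2})$ pieces. For $\alpha<1$, the greedy policy $\hat\pi$ of $W$ satisfies $0\le V^*-V^{\hat\pi}\le\delta/(1-\alpha)$. For $\alpha=1$, its long-run average reward is within $\delta$ of the optimum.

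(ii). For $\alpha<1$, Algorithm 2 stops within $\tilde O(\tau\rho^{-2})$ further slots, and
$$0\le V^*-\hat V\le\frac{\delta}{1-\alpha}.$$

(iii). The storage never exceeds $\tilde O(|\mathcal H|\rho^{-1/2})$ bits. Learning takes at most four foresighted optimizations in each slot, plus an amortized $\tilde O(1)$ arithmetic operations per slot.

Proof: See Appendix D.

If the pairs $(a_t,h_{t+1})$ are known to be i.i.d., then $TV$ does not depend on $h$, and all slots can feed a single sweep. The same proof then applies with $|\mathcal H|=\tau=\mu=1$, which gives the third row of Table 1.

### C. Comparison with earlier methods

Theorem 1 keeps the form and the accuracy of the estimate in [1]. It adds a finite learning time and a guarantee for the policy, and it removes the growth of the work per slot as $\delta\to0$. The lower bound in [10] concerns general exogenous MDPs. We avoid its factor $1/(1-\alpha)$ because the value function varies by at most $KB$ across backlogs.

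The tools have the following origins.

(i). Eq. (5) is a max-plus projection onto a quadratic basis, as in [14][15]. Max-plus approximation is used in fitted Q-iteration in [16]. The importance of nonexpansive approximation was pointed out in [17].

(ii). Eq. (7) is a form of Halpern's iteration [18]. Sampling differences of backups goes back to [19], and is combined with Halpern's iteration in [11]. Truncating the steps of variance-reduced value iteration appears in [20].

(iii). The binary choice of the reference round $k^-$ follows tree-based counters such as [21]. Learning a concave function from sampled slopes is standard [7], and spreading samples over a parameter range is the idea of [22].

Our contribution is the simultaneous guarantee of Theorem 1 and the matching lower bounds of Section VI.

## V. APPROXIMATE DYNAMIC PROGRAMMING WITHOUT CONCAVITY

In [1], concavity of $V^*$ is asserted without any condition on overflow. For a related model, the authors of [5] note that they could prove the corresponding property only for an infinite buffer. Some condition is indeed necessary.

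**Proposition 1**: There is an instance satisfying Assumptions 1 and 2 of [1] in which, for every $\alpha<1$, each concave function is at distance at least $B/8$ from $V^*$.

Proof: Take one channel state, $u=-(x-y)$, $\lambda c=y$, $\kappa=0$ and $a_t=B/2$. Then $r=-x$, and $J_V(x)=-x+\alpha V(0)$ for nonincreasing $V$. Hence $V^*(z)=-\min(z+B/2,B)+\text{const}$. Its value at $B/2$ lies $B/4$ below the average of its endpoint values, which gives the claim. ∎

Thus Theorem 5 of [1] fails on this instance for small $\delta$. Our method needs only a different code.

**Theorem 2**: Let Assumption 1 hold. With a suitable code, Algorithms 1 and 2 keep the accuracy, the numbers of slots and the four optimizations per slot of Theorem 1, with the following storage.

(i). In general, $\tilde O(|\mathcal H|/\rho)$ bits suffice, and $W$ is piece-wise linear.

(ii). Suppose that $u=-(x-y)$, $\kappa=0$, and $c(h,\cdot)$ is convex, nondecreasing and twice continuously differentiable. Let $\Lambda\ge K/B$ bound $\lambda c''$ wherever $\lambda c'\le1+K$. Then $\tilde O(|\mathcal H|B\sqrt{\Lambda/\delta})$ bits suffice.

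Proof: See Appendix E.

Part (ii) covers the delay utility and exponential energy cost simulated in [1], with $\Lambda=\max\{K/B,(1+K)\ln2\}$. Storage of order $\delta^{-1/2}$ therefore remains possible there. In this section the foresighted optimizations need not be concave programs, and we make no claim about arithmetic cost.

## VI. LOWER BOUNDS ON STORAGE AND LEARNING TIME

A learner knows the reward function and outputs a stationary, possibly randomized, policy $\pi$. We call it *successful* on a family of instances if, on each instance, $\|V^*-V^\pi\|\le\delta/(1-\alpha)$ with probability at least $0.9$.

**Theorem 3**: There are absolute constants $c_0,\rho_0>0$ with the following property. Let $S\ge1$ be an integer, $\alpha\in[1/2,1)$ and $\rho\le\rho_0$. There are two families of instances satisfying Assumptions 1 and 2, with $B=K=1$, $\kappa=0$, $u=y$, $|\mathcal H|=S+1$ and $\tau=1/\mu=2S$, such that:

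(i). A successful learner on the first family, whose policy is determined by its stored bits, stores at least $c_0S\rho^{-1/2}$ bits. This holds however long it learns.

(ii). A successful learner on the second family observes at least $c_0S\rho^{-2}$ slots. This holds however much it stores.

Proof: See Appendix F.

For $S=1$, the first family has i.i.d. arrivals independent of the channel, exactly as in [1]. The factor $S$ in (i), and the family in (ii), use arrival laws that depend on the channel state.

The exponent $1/2$ is familiar from the entropy of convex functions [23] and from sketches of hinge losses [24]. Part (i) shows that it persists when only a good policy has to be stored, in any representation.

## VII. CONCLUSIONS

For transmission scheduling with a concave value function, one algorithm attains the optimal learning time and the optimal storage, up to logarithmic factors, with four foresighted optimizations per slot. The learning time is unchanged when overflow destroys concavity. We do not know whether the storage bounds of Theorem 2 are optimal. We have not optimized constants or logarithms, and we have not treated the adaptation of $\lambda$ or multiple queues.

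## Appendix

*Appendix A: Proof of Lemma 1*

Let $V$ have slopes in $[-L,K]$, with $L=\kappa$ in the concave case and $L=K$ otherwise. We suppress $h$.

Let $y$ be optimal at $x$. At $x+s$, the action $y+s$ leaves the continuation value unchanged, while the action $y$ lowers it by at most $\alpha Ls$. By Eq. (2), $J_V(x+s)\ge J_V(x)-Ls$.

Now let $y$ be optimal at $x+s$. If $y\ge s$, use $y-s$ at $x$. Eq. (1) then gives $J_V(x+s)\le J_V(x)+Ks$. If $y<s$, Eq. (1) gives

$$J_V(x+s)\le Ky+r(x+s-y,0)+\alpha V(x+s-y)\le Ks+r(x,0)+\alpha V(x)\le Ks+J_V(x).$$

So $J_V$ has slopes in $[-L,K]$. Extend it beyond $B$ with slope $-\kappa$. Then $T_{a,h'}V$ is a translate of this extension.

Under Assumption 2, $J_V$ is concave, being a partial maximum of a jointly concave function over a convex set. Its slopes are at least $-\kappa$, so the extension is concave too. Finally, $\mathcal C$ is closed under expectation. ∎

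*Appendix B: Proof of Lemma 2*

By construction, both maps preserve order and commute with constants, $\Phi0=0$, and $\Psi v\in\mathcal C$.

Let $f\in\mathcal C$ and $v=\Phi f$. Clearly $\psi_v\ge f$. Fix $z_0$ and a supergradient $s\in[-\kappa,1]$ of $f$ at $z_0$. Choose $i\in I$ with $|z_0-i/n-s|\le1/(2n)$. For every $z$,

$$f(z)-q_i(z)\le f(z_0)-q_i(z_0)+\frac{|z-z_0|}{2n}-\frac{(z-z_0)^2}{2}\le f(z_0)-q_i(z_0)+\frac1{8n^2}.$$

Hence $\psi_v\le f+\eta$. The function $f+\eta$ is the infimum of its supporting lines with slopes in $[-\kappa,1]$. Therefore $f\le\Psi v\le f+\eta$.

For arbitrary $v$, the function $\psi_v(z)-z^2/2$ is the lower envelope of $3n+1$ lines with sorted slopes. Its breakpoints can be found in $O(n)$ operations. Between breakpoints $\psi_v$ is convex, so a line lies above $\psi_v$ exactly when it does so at the breakpoints and at $0$ and $1$.

Thus $\Psi v$ is obtained from the upper hull of at most $3n+2$ sorted points. The initial pieces of slope above $1$ are replaced by one piece of slope $1$, and the final pieces of slope below $-\kappa$ by one piece of slope $-\kappa$. ∎

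*Appendix C: Proof of Lemma 3*

A block has length at most $\Delta$, so a cell has length at most $\Delta/m\le\eta/16$. The expectations in Eq. (6) telescope to $EX_1(z_j)$. Within a block there are at most $2m$ independent summands, each in $[-2\Delta/m,2\Delta/m]$.

We use the maximal form of Hoeffding's inequality [25]. For independent summands with ranges of lengths $b_i$, it bounds the probability that some centered partial sum exceeds $\eta$ in absolute value by $2\exp(-2\eta^2/\sum b_i^2)$. Here this is at most $2\exp(-m\eta^2/(16\Delta^2))\le2e^{-G}$. A union bound over the blocks finishes the proof. ∎

*Appendix D: Proof of Theorem 1*

Steps 1 to 5 use only the definition of a code and three facts about $\mathcal C$: it contains $0$, its members are 1-Lipschitz, and it is invariant as in Lemma 1.

Put $F=\Phi T\Psi$. This map is nonexpansive. Since $T\Psi v(\cdot,h)$ varies by at most $1$, we have $\|(Fv)^\circ\|\le1$ for every $v$. Also $N<704/\rho$ and $\ell\ge10$, which give

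$$\sum_{k=1}^Nd_k\le6\ell,\qquad d_N\le\frac8N,\qquad \eta\le\frac8{N+1}\le\Delta_k\le6\ell,\qquad \frac1{N^2}\le\frac\eta4.$$

**Step 1: Accuracy of the estimates.** Call a round *accurate* if all its sweeps meet the error bound of Lemma 3. We show by induction that, if rounds $0,\dots,k$ are accurate, then

$$\|\bar w_k-Fv_k\|\le\frac\rho{20},\qquad\text{and}\qquad\|v_{k+1}-v_k\|\le d_{k+1}\ \text{ if }k<N. \tag{8}$$

Let $e_k=\|w_k-Fv_k\|$. For $k\ge1$, each $TV_{k^-}(\cdot,h)$ lies in $\mathcal C$, so

$$\|\Psi w_{k^-}-TV_{k^-}\|\le e_{k^-}+\eta.$$

The sweep, the passage from grid points to cells, and the computation of $\Phi f_k$ each add at most $\eta$. Hence $e_k\le e_{k^-}+4\eta$, and likewise $e_0\le4\eta$. The chain $k,k^-,\dots,0$ has at most $\ell$ members. Therefore $e_k\le4\ell\eta=\rho/20$. For $k=0$ this is the first claim in Eq. (8).

For $k\ge1$, the induction hypothesis gives $\|Fv_k-Fv_{k-1}\|\le d_k$. In each coordinate, the projection interval thus contains the point $\bar w_{k-1}+Fv_k-Fv_{k-1}$. This point and $w_k$ are both within $\rho/20$ of $Fv_k$, and $\bar w_k$ lies between them. The first claim follows.

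In particular $\|\bar w_k^\circ\|\le2$. For $k<N$, Eq. (7) now gives

$$\|v_{k+1}-v_k\|\le\frac{8k}{(k+1)(k+2)}+\frac4{(k+2)(k+3)}+\frac2{N^2}\le\frac8{k+2}\le d_{k+1}.$$

The term $2/N^2$ covers the rounding of $d_k$ and of $v_{k+1}$, and it is at most $4/((k+1)(k+2))$. This proves Eq. (8).

**Step 2: All rounds are accurate with high probability.** Condition on the history at the start of round $k$, and suppose that the earlier rounds were accurate. By the strong Markov property, the successive transitions out of a fixed $h$ are i.i.d. The samples are 2-Lipschitz by Lemma 1.

For $k\ge1$, they are bounded by $\|V_k-V_{k^-}\|\le\|v_k-v_{k^-}\|\le\Delta_k$. For $k=0$, we have $\|V_0\|\le\eta$, so

$$|T_{a,h'}V_0(z)|\le|J_{V_0}(0,h')|+z+a\le4.$$

Lemma 3 therefore applies, and each sweep has at most $N$ blocks. The probability that there is a first inaccurate round is at most $2N(N+1)|\mathcal H|e^{-G}\le\zeta/4$. From now on, assume that all rounds are accurate.

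**Step 3: The residual and the policy.** Apart from rounding, Eq. (7) gives

$$v_{k+1}^\circ-\beta_{k+1}\bar w_k^\circ=v_k^\circ-\beta_k\bar w_{k-1}^\circ.$$

The right side vanishes at $k=0$. Including rounding, we obtain $\|v_N^\circ-\beta_N\bar w_{N-1}^\circ\|\le2/N$. Hence

$$\|(\bar w_N-v_N)^\circ\|\le2d_N+2(1-\beta_N)+\frac2N\le\frac{22}N\le\frac\rho{16}.$$

Thus $\|Fv_N-(v_N+g)\|\le\rho/20+\rho/16$. We have $\Psi(v_N+g)=W+g$ and $\|\Psi Fv_N-TW\|\le\eta$, so

$$\|TW-W-g\|\le\rho/8. \tag{9}$$

Let $T_{\hat\pi}$ be the operator that uses the action of $\hat\pi$ in place of the maximum. It preserves order, satisfies Eq. (4), and has $T_{\hat\pi}W=TW$. By induction from Eq. (9), both $U=T$ and $U=T_{\hat\pi}$ satisfy

$$\Big\|U^tW-W-\sum_{j<t}\alpha^jP^jg\Big\|\le\frac\rho8\sum_{j<t}\alpha^j. \tag{10}$$

For $\alpha<1$, letting $t\to\infty$ gives $\|V^*-V^{\hat\pi}\|\le\rho/(4(1-\alpha))$. For $\alpha=1$, we get $\|T^t0-T_{\hat\pi}^t0\|\le t\rho/4+2\|W\|$. Since $T^t0$ is the optimal $t$-slot reward, the average-reward claim follows.

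**Step 4: Duration of Algorithm 1.** Round $k$ needs $M_k\le34G(\Delta_k+\Delta_k^2)/\eta^2$ transitions out of each state. The intervals $(k^-,k]$ of a given length are disjoint, and there are $\ell$ possible lengths. Hence $\sum_k\Delta_k\le4+6\ell^2$, and

$$\sum_kM_k=O(G\ell^5\rho^{-2}).$$

From any starting state, the mean time to observe $M_k$ transitions out of $h$ is at most $t_k=\tau+M_k/\mu$. A window of $\lceil2t_k\rceil$ slots therefore suffices with conditional probability at least $1/2$. All of $G$ consecutive windows fail with probability at most $2^{-G}$. By a union bound over $k$ and $h$, except with probability $\zeta/8$, the duration is

$$O\!\left(\frac{G^2\ell^5}{\mu\rho^2}+\frac{G\tau}\rho\right).$$

With Step 3 and Lemma 2, this proves (i).

**Step 5: Algorithm 2.** Let $(h,h')$ attain the maximum defining $\tau$. For each integer $t\ge0$, the Markov property gives $\tau\le t+\tau\Pr_h(\sigma_{h'}>t)$. Hence $\Pr_h(\sigma_{h'}>\tau/2)\ge1/2$.

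Two consecutive covers contain a visit to $h$ followed by a visit to $h'$. So $\bar\tau\ge\tau$ except with probability $2^{-G}$. By the window argument, a cover exceeds $2G\lceil2\tau\rceil$ slots with probability at most $|\mathcal H|2^{-2G}$. Thus $\tau\le\bar\tau=O(G^2\tau)$, except with probability $\zeta/8$. We condition on this event.

We have $\|g\|\le\|\bar w_0\|+2\sum_{k\ge1}d_k\le5+12\ell\le13\ell$. Let $Q=\theta\sum_{s\ge0}(1-\theta)^sP^s$. Summing geometric series gives

$$(1-\alpha)(I_{\mathcal H}-\alpha P)^{-1}=(1-\gamma)\sum_{j\ge0}\gamma^jQ(PQ)^j. \tag{11}$$

The mean of a record for $h$ is obtained by replacing the exponent of $PQ$ with $\min(j,2\ell)$, applying the result to $g$, and evaluating at $h$. If $\gamma=0$, this causes no bias.

If $\gamma>0$, then $\theta\tau\le1/2$. For $0\le f\le1$, stopping at $\sigma_{h'}$ gives $Qf(h)\le\theta\tau+Qf(h')$ for all $h,h'$. So $Q$ reduces the oscillation $\max f-\min f$ by a factor of at least two. For $j\ge2\ell$, all entries of $Q(PQ)^jg$ lie between the minimum and the maximum of $(PQ)^{2\ell}g$. The bias is therefore at most $26\ell\,4^{-\ell}\le\rho/8$.

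The records for a fixed $h$ are i.i.d. By Hoeffding's inequality, all averages are within $\rho/4$ of their means, except with probability $2|\mathcal H|e^{-G}\le\zeta/8$. Combining this with Eqs. (10) and (11) gives

$$\|(1-\alpha)(V^*-W)-\hat g\|\le\frac\rho8+\frac\rho8+\frac\rho4=\frac\rho2.$$

This is the inequality in (ii).

There are at most $|\mathcal H|m'(2\ell+2)$ waiting times and geometric delays, each with an exponential tail of scale $O(\bar\tau)$. Except with probability $\zeta/8$, all are $O(G\bar\tau)$. The duration is then $O(m'\ell G\bar\tau)=\tilde O(\tau\rho^{-2})$. The failure probabilities of Steps 2, 4 and 5 add up to less than $\zeta$.

**Step 6: Storage and computation.** In round $k$ we keep $(v_j,w_j)$ only for $j$ in the chain $k,k^-,\dots,0$. This suffices because $(k+1)^-$ belongs to that chain. We also keep $\bar w_{k-1}$ and the decoded functions $V_k$, $V_{k^-}$ and $\Psi w_{k^-}$.

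The step function $f_k$ is never stored. Each $q_i$ is 2-Lipschitz, so restricting the supremum in Eq. (5) to grid points changes it by at most $\eta/8$. We buffer $n$ consecutive grid values and then update all $3n+1$ running maxima.

Up to known constants, these are maxima of $f_k(z)-z^2/2+iz/n$. One upper hull computation and one pass through the sorted slopes perform the update in $O(n)$ operations, as in [26].

Altogether we keep $O(\ell|\mathcal H|n)$ numbers. Round each summand of Eq. (6) to within $\eta/(8m)$, each buffered value to within $\eta/4$, and each final maximum to a multiple of $N^{-2}$. The total error in $w_k$ stays below the allowance $\eta$. The code entries and running sums are $O(\ell)$ in size, so each needs $O(G)$ bits. Each piece of a decoded function is specified by $O(1)$ indices and code entries. This gives the storage bound for Algorithm 1.

A slot evaluates at most two functions at two points, which takes four foresighted optimizations. The remaining work in round $k$ is $O(|\mathcal H|(M_k+n))$. Since $M_k\ge n$ and the round lasts at least $|\mathcal H|M_k$ slots, this is $O(1)$ per slot.

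Algorithm 2 adds one flag, counter, sum and timer per channel state. With a priority queue for the timers, it uses amortized $\tilde O(1)$ operations per slot. This proves (iii). ∎

*Appendix E: Proof of Theorem 2*

By Steps 1 to 5 of Appendix D, it suffices to give an invariant class and a code. The encoders below can be updated one cell at a time, so the storage is $\tilde O(|\mathcal H||I|)$, as in Step 6.

(i). Take $n=\lceil1/\eta\rceil$, $I=\{0,\dots,n\}$, and

$$(\Phi f)_i=f(i/n),\qquad \Psi v(z)=\min_i\,(v_i+|z-i/n|).$$

Each $\Psi v$ is piece-wise linear and 1-Lipschitz. For 1-Lipschitz $f$ we have $f\le\Psi\Phi f\le f+1/n$. Invariance is Lemma 1.

(ii). In the original units, let $\mathcal C$ consist of the functions $f$ with slopes in $[-K,0]$ for which $f(z)+\Lambda z^2/2$ is convex. Here Eq. (1) holds with $0$ in place of $K$. Appendix A therefore shows that $J_V$ has slopes in $[-K,0]$.

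Once $\lambda c'$ reaches $1+K$, the objective in Eq. (3) is nonincreasing in $y$. We may thus continue $c$ linearly from that point without changing $J_V$. After this change $\lambda c'$ is $\Lambda$-Lipschitz. Write

$$J_V(x,h)=\max_{0\le s\le1}\{-(1-s)x-\lambda c(h,sx)+\alpha V((1-s)x,h)\}.$$

Since $s^2+\alpha(1-s)^2\le1$, each function in braces becomes convex when $\Lambda x^2/2$ is added. The same is true of their maximum. Extending $J_V$ by a constant beyond $B$ can only raise its slope at $B$. Hence $\mathcal C$ is invariant.

After rescaling, $\Lambda$ becomes $\Gamma=\Lambda B/K\ge1$. We may assume $\Gamma\le1/\rho$, since otherwise (i) gives the bound. Take $n=\lceil\sqrt{\Gamma/\eta}\rceil$ and $I=\{-n,\dots,2n\}$. Let $q_i$ be $\Gamma(z-i/n)^2$ minus its minimum on $[0,1]$.

Put $(\Phi f)_i=\inf(f+q_i)$. Let $\Psi v$ be the largest member of $\mathcal C$ below $\max_i(v_i-q_i)$. It exists because $\mathcal C$ contains the constants and is closed under bounded suprema. Both maps preserve order and commute with constants. Only the codes are stored, and $\Psi$ is evaluated when needed.

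For $f\in\mathcal C$ and any $z_0$, there is $s\in[-1,0]$ with

$$f(z)\ge f(z_0)+s(z-z_0)-\Gamma(z-z_0)^2/2\quad\text{for all }z.$$

Choose $i$ with $|s+2\Gamma(z_0-i/n)|\le\Gamma/n$. Completing the square gives $(\Phi f)_i\ge f(z_0)+q_i(z_0)-\Gamma/(2n^2)$. Hence $f-\eta\le\Psi\Phi f\le f$. Finally, $\sqrt{\Gamma/\rho}=B\sqrt{\Lambda/\delta}$. ∎

*Appendix F: Proof of Theorem 3*

We use the standard packing and Assouad arguments [27]. Let $\mathcal H=\{0,1,\dots,S\}$. From state $0$ the channel moves to a uniform state in $\{1,\dots,S\}$, independently of the arrival. From every other state it returns to $0$. Then $\tau=1/\mu=2S$.

Take $u=y$, $\lambda=1$, $\kappa=0$ and $c(0,y)=0$. All costs below are convex and nondecreasing, so Assumptions 1 and 2 hold with $K=1$. By Lemma 1, $V^*$ has slopes in $[0,1]$. It is therefore optimal to empty the buffer in state $0$. For $h\ge1$ this gives

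$$V^*(z,h)=E[\min(z+a,1)\mid h]+\text{const}. \tag{12}$$

Define the gap $\mathcal D(x,y,h)=J_{V^*}(x,h)-r(x,y,h)-\alpha V^*(x-y,h)\ge0$. Starting from the post-decision state $(0,0)$, telescoping gives

$$V^*(0,0)-V^\pi(0,0)=E\sum_{t\ge1}\alpha^{t-1}\mathcal D(x_t,y_t,h_t). \tag{13}$$

The odd slots have $h_t\ge1$, and their weights sum to $1/(1-\alpha^2)\ge1/(2(1-\alpha))$. Call $\pi$ *good* if Eq. (13) is at most $\rho/(1-\alpha)$.

(i). Let $c(h,y)=y^2/2$ for $h\ge1$. Split $[1/8,1/4]$ into $n$ intervals $A_j$ of length $b=1/(8n)$. Let $\phi_j(z)$ be half the distance from $z$ to the complement of $A_j$. For $\omega\in\{0,1\}^{S\times n}$, put

$$F_h(z)=z+\sum_j\omega_{hj}\phi_j(z).$$

This is a distribution function on $[0,1]$ with density in $[1/2,3/2]$. After a state $h\ge1$, let $1-a$ have distribution $F_h$. After state $0$, let it have distribution $F_1$.

We first bound the loss from below by

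$$\mathcal L_\omega(\pi)=\frac1{2S}\sum_{h\ge1}\int_{1/4}^1E_{y\sim\pi(x,h)}\,\mathcal D(x,y,h)\,dx.$$

Since $J_{V^*}$ is 1-Lipschitz, $V^*(z,0)-V^*(0,0)\le z-\int_0^zF_1\le z-z^2/2$. Keeping $z>1/4$ in state $0$ therefore has gap at least $1/32$. Keeping $z\le1/4$ gives the next backlog a density of at least $1/2$ on $[1/4,1)$, so the next expected gap is at least $\mathcal L_\omega(\pi)$.

Hence Eq. (13) is at least $\min\{1/32,\mathcal L_\omega(\pi)\}/(2(1-\alpha))$. For $\rho<1/64$, a good policy must have $\mathcal L_\omega(\pi)\le2\rho$.

Next we compare instances. By Eq. (12), the objective in a state $h\ge1$, as a function of the retained backlog $z$, has derivative

$$x-(1-\alpha)-z-\alpha F_h(z).$$

If this vanishes at a feasible $z^*$, the gap is at least $(z-z^*)^2/2$.

Let $x=1-\alpha+(1+\alpha)z^0$, with $z^0$ in the middle half of $A_j$. These $x$ form disjoint subintervals of $[1/4,7/8]$, one for each $j$, each of length at least $b/2$. If $\omega_{hj}=0$, the optimizer is $z^0$. If $\omega_{hj}=1$, it is a point $z^1\in A_j$ with $z^0-z^1\ge b/40$. The latter holds because $\alpha\phi_j(z^0)\ge b/16$ and $z+\alpha F_h(z)$ has slope at most $5/2$.

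For every action, the two gaps therefore sum to at least $b^2/6400$. If $\omega$ and $\omega'$ differ in at least $Sn/4$ positions, then

$$\mathcal L_\omega(\pi)+\mathcal L_{\omega'}(\pi)\ge\frac1{2S}\cdot\frac{Sn}4\cdot\frac b2\cdot\frac{b^2}{6400}>\frac{10^{-8}}{n^2}.$$

Take $n=\lfloor10^{-4}/(2\sqrt\rho)\rfloor$. The last expression is then at least $4\rho$, so no policy is good for both instances.

A Hamming ball of radius $Sn/4$ contains at most a fraction $e^{-Sn/8}$ of the cube. Greedy selection thus gives at least $e^{Sn/8}$ instances that are pairwise this far apart. With $M$ bits, a learner can describe good policies for at most $2^M$ of them. Success requires $2^M\ge0.9\,e^{Sn/8}$, which proves (i).

(ii). Let $c(h,y)=(1-\alpha/2)y$ for $h\ge1$. Put $\epsilon=80\rho\le1/4$ and let $\omega\in\{-1,1\}^S$. After state $0$ the arrival is $1$. After a state $h\ge1$ it is $0$ with probability $1/2+\omega_h\epsilon$, and $1$ otherwise.

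Every odd slot then has $x=1$. By Eq. (12), its objective is $\alpha\omega_h\epsilon z+\text{const}$. From a policy, guess $\omega_h=1$ exactly when its mean retained backlog at $(1,h)$ is at least $1/2$. A wrong guess implies a mean gap of at least $\epsilon/4$ there.

By Eq. (13), a good policy guesses at most one tenth of the signs wrongly. For a successful learner, the expected fraction of wrong signs is therefore at most $1/5$.

Flipping one sign changes only the arrivals after the corresponding state. Each such arrival contributes a Kullback–Leibler divergence of at most $16\epsilon^2$, and their expected number in $t$ slots is at most $t/S$. By Pinsker's inequality, the two laws of the observations are within total variation $\sqrt{8\epsilon^2t/S}$.

For uniform $\omega$, each sign is thus guessed wrongly with probability at least $(1-\sqrt{8\epsilon^2t/S})/2$. This forces $t\ge0.045\,S/\epsilon^2$, which proves (ii). ∎
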